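# Nonparametric quantile regression with missing data and independent errors: sharp smoothness thresholds for Fourier balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local linear quantile regression on $d$ covariates, some of them missing at random, when nothing is known about the propensity score except a positive lower bound. The $d_1$ fully observed variables are assumed to equal a bounded signal plus an independent error, as in location regression or under classical measurement error. The signal is spread over at least $k$ dimensions. The unknown error density is positive, $s$-Hölder and satisfies a tail condition. We weight the complete cases so that their empirical characteristic function matches that of the whole sample. If $s>(d_1-k)/2$, the estimator attains the full-data rate uniformly over propensity scores, and means of bounded missing variables are estimated at rate $n^{-1/2}$. Thus the codimension of the signal replaces the dimension in the familiar requirement $s>d_1/2$, and every $s>0$ suffices when $k=d_1$. For integers $1\le k<d_1$ the threshold is sharp for means. If moreover no covariate enters the propensity score, the sharp threshold for quantile regression is $\min\{(d_1-k)/2,\,2d_1/(d+4)\}$. For error densities with a polynomial envelope and no smoothness, uniform consistency is impossible in the location model. Yet the same estimator is within a factor $n^{o(1)}$ of the full-data rate when location and scale have a bounded joint density.

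**Keywords:** Missing data; balancing weights; local estimating equations; curse of dimensionality; nonparametric quantile regression

**2020 Mathematics Subject Classification:** 62G08, 62C20, 62D10

## 1. Introduction

In the Pima diabetes data analysed by Wang, Tian, and Tang (2022), plasma glucose is recorded for every woman. Skin fold thickness is often absent, and its absence appears to be related to glucose. A quantile regression (QR) of glucose on obesity must therefore correct for a selection rule that nobody designed. Such rules may involve clinical cut-offs or changes of protocol, and there is little reason to believe that they are smooth. More is usually known about the recorded variables. A laboratory value, for example, contains an error unrelated to the subject. We ask how far knowledge of this second kind can replace assumptions on the selection rule.

When data are missing at random (MAR), the standard correction is augmented inverse probability weighting (AIPW; Robins, Rotnitzky, and Zhao 1994). It involves the propensity score and the projection of the estimating function onto the fully observed variables. Nonparametric regression with missing covariates was studied by Wang, Wang, Gutierrez, and Carroll (1998) and Efromovich (2011). To avoid misspecification, Chen, Wan, and Zhou (2015) estimated both nuisance functions by kernels in linear QR, and Wang et al. (2022) did so in nonparametric QR. The latter theory requires more than $d_1$ bounded derivatives of the propensity score, the projection and the density of the $d_1$ fully observed variables.

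Some assumption is unavoidable (Robins and Ritov 1997). On the Hölder scale, root-$n$ estimation of a mean requires the two nuisance exponents to sum to at least $d_1/2$ (Robins, Tchetgen Tchetgen, Li, and van der Vaart 2009). Related thresholds for pointwise estimation are given by Kennedy, Balakrishnan, Robins, and Wasserman (2024) and Hou and Li (2026). Chérief-Abdellatif and Näf (2026) obtain global rates for smooth densities under general MAR patterns.

The closest work is on balancing weights (Zubizarreta 2015; Kallus 2020; Hirshberg and Wager 2021). Hirshberg and Wager need no smoothness of the propensity score, provided the projection lies in a Donsker class. For Hölder balls this again means more than $d_1/2$ derivatives. The dimension can also be avoided by assuming outright that the nuisance functions lie in Barron-type classes (Chen, Liu, Ma, and Zhang 2024).

We show that an independent additive error in the fully observed variables changes these thresholds. Suppose the bounded signal is spread over $k$ dimensions, the error density is $s$-Hölder with regular tails, and the propensity score is any measurable function with a known positive lower bound.

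1. If $s>(d_1-k)/2$, explicit weights give the full-data rate for QR and the root-$n$ rate for means. Under continuity conditions they also give the limit law of Wang et al. (2022) at almost every point.
2. For integers $1\le k<d_1$, this threshold is sharp for means. We also find the sharp threshold for QR when no covariate enters the propensity score.
3. If the error density has a polynomial envelope but no smoothness, the answer depends on heteroscedasticity. The location model admits no uniformly consistent estimator. A location and a scale with a bounded joint density restore the full-data exponent.

The gain does not come from extra derivatives, since the projection can be as rough as the error density. It arises because the projection is a ratio of two convolutions, and the Fourier transform of a convolution is a product. We use Barron's (1993) observation that a function with an integrable Fourier transform is a mixture of sinusoids, an energy bound as in Strichartz (1990), and the symbolic calculus for absolutely convergent Fourier integrals (Kahane 1970). The heteroscedastic result rests on a calculation like the averaging lemma of Golse, Lions, Perthame, and Sentis (1988). The lower bounds follow the mixture method of Robins et al. (2009), with new constructions that respect the convolution structure.

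Section 2 describes the model, Section 3 the estimator and Section 4 its computation. The results are stated in Section 5 and discussed in Section 6. All proofs are in the Appendix.

## 2. Nonparametric QR with missing data

A full record is $(X^o,X^m)$. The vector $X^o\in\mathbb R^{d_1}$ is always observed, and $X^m$ is observed when $\delta=1$. The data are $n$ independent copies of $(\delta,X^o,\delta X^m)$, and

$$P(\delta=1\mid X^o,X^m)=\pi(X^o).\tag{1}$$

The covariate vector is $Z=(Z^{(1)},Z^{(2)})\in\mathbb R^d$. Here $Z^{(1)}$ consists of $d_0\ge0$ coordinates of $X^o$, and $Z^{(2)}$ of $d_2\ge1$ coordinates of $X^m$. The response $Y$ is another coordinate of either vector, and any remaining coordinates are auxiliary. A recorded covariate that does not affect $\pi$ may be counted in $X^m$. The target is $\theta_\tau(z)$, the $\tau$th quantile of $Y$ given $Z=z$.

Our structural assumption is

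$$X^o=S+\eta,\qquad \eta\text{ independent of }(S,X^m).\tag{2}$$

Neither the signal $S$ nor the error $\eta$ is observed, and both laws are unknown. The coordinates of $\eta$ may be dependent. Three examples follow, with the signal dimension $k$ of Condition (C3) below.

- *Regression with independent errors.* The vector $X^o=\mu(Z)+\eta$ holds one or several responses, and $k$ is the smallest rank of the Jacobian of $\mu$.
- *Validation studies.* The response and an error-prone copy of $Z$ are always seen, so $X^o=(\mu(Z),Z)+\eta$. Then $d_1=d+1$ and $k=d$.
- *Classical measurement error.* The vector $X^o$ measures latent quantities $S$ with a bounded density, on which $X^m$ may depend in any way. Then $k=d_1$.

## 3. Fourier balancing methods

Let $K$ be a symmetric, infinitely differentiable density supported in $[-1,1]$. Put $\mathcal K(t)=\prod_lK(t_l)$ and $\mathcal K_h(t)=h^{-d}\mathcal K(t/h)$. Let $\mathcal I=\{i:|Z_i^{(1)}-z^{(1)}|_\infty\le h\}$, which is the whole sample when $d_0=0$. We stratify by the cubes $Q_j=j+[0,1)^{d_1}$, $j\in\mathbb Z^{d_1}$, and write $\mathcal I_j=\{i\in\mathcal I:X_i^o\in Q_j\}$ and $n_j=|\mathcal I_j|$.

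For a nonempty stratum define

$$T_j(w)=\frac1{n_j}\sum_{i\in\mathcal I_j}\delta_iw_i^2,\qquad
D_j(w)=\max_{\xi\in\Xi_n}\frac{\big|\sum_{i\in\mathcal I_j}(\delta_iw_i-1)\exp(\mathrm i\xi^\top X_i^o)\big|}{\sqrt{n_j}\,\log(e+|\xi|)},$$

where $\Xi_n=\{\xi\in n^{-1}\mathbb Z^{d_1}:|\xi|\le n^{\log n}\}$. With $c_0$ a lower bound for $\pi$, the weights in this stratum are

$$\hat w=\arg\min_{0\le w_i\le 2/c_0}\{T_j(w)+D_j(w)\}.\tag{3}$$

We estimate $\theta_\tau(z)$ by the component $\hat\alpha$ of a solution of

$$\min_{\alpha,\beta}\sum_{i\in\mathcal I}\delta_i\hat w_i\,\mathcal K_h(Z_i-z)\,\rho_\tau\{Y_i-\alpha-(Z_i-z)^\top\beta\},\tag{4}$$

where $\rho_\tau(t)=t\varphi_\tau(t)$ and $\varphi_\tau(t)=\tau-I(t<0)$.

To estimate $\mu_a=Ea(X^m)$ for a measurable $a$ with $|a|\le1$, we compute (3) with $\mathcal I=\{1,\dots,n\}$ and set $\hat\mu_a=n^{-1}\sum_i\delta_i\hat w_ia(X_i^m)$.

Energy balancing (Huling and Mak 2024) also compares characteristic functions, but in a weighted $L^2$ norm. Our proofs use the maximum in $D_j$, which controls isolated frequencies far beyond the reciprocal of the distance between observations.

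## 4. Computation

Problem (3) is a second-order cone program. Since the weights are nonnegative, (4) is a linear program. No bandwidth is needed for a nuisance function, and neither $s$ nor $k$ is used.

For fixed $d_1$, the set $\Xi_n$ has $\exp\{O(\log^2n)\}$ elements. Each conclusion below applies Lemma A.1 with one small exponent $\gamma$, and remains true if $n^{\log n}$ is replaced by $n^{1/\gamma}$. The program then has polynomial size, although the degree grows with $d_1$.

## 5. Main results

### 5.1. Asymptotic properties

Let $p$ be the density of $Z$, $f(\cdot\mid t)$ the density of $Y$ given $Z=t$, and $q$ the density of $\eta$. Write $\|\cdot\|_{C^s}$ for the Hölder norm, which includes the supremum norm. All dimensions are fixed, as are the constants $L$, $c_0\in(0,1)$, $s>0$, $k\in[0,d_1]$ and $M_1,M_2,\dots$ in the following conditions.

**(C1)** For $|t-z|\le1/L$, we have $1/L\le p(t)\le L$ and $f(\cdot\mid t)\le L$, and $f(y\mid t)\ge1/L$ when $|y-\theta_\tau(t)|\le1/L$. On this ball $\theta_\tau$ is twice continuously differentiable, and its gradient and Hessian $\mathcal H_{\theta_\tau}$ are bounded by $L$. The density of $Z^{(2)}$ is at most $L$.

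**(C2)** The function $\pi$ is measurable and $\pi\ge c_0$.

**(C3)** $S\in[-1,1]^{d_1}$, and $P(|S-x|\le r)\le Lr^k$ for all $x$ and $r>0$.

**(C4)** With $B_j=j+[-4,4]^{d_1}$, $q_j=\inf_{B_j}q>0$ and $L_j=\|q\|_{C^s(B_j)}/q_j$,
$$\sum_jL_j^Nq_j^{1/2}\le M_N,\qquad N=1,2,\dots.$$

Let $\mathcal P$ be the class of laws satisfying (1), (2) and (C1)–(C4). Let $\mathcal P'$ be the class obtained by dropping (C1).

**Remark 5.1.** Condition (C1) is a full-data condition. Condition (C3) involves no smoothness, and any bounded signal can be rescaled into the cube. Condition (C4) holds for normal densities and for Student densities with more than $d_1$ degrees of freedom. It is preserved under multiplication by any function with finite $C^s$ norm that is bounded away from zero. These conditions and those of Wang et al. (2022) are not nested, because that paper does not assume (2).

**Theorem 5.1.** *Let $h\asymp n^{-1/(d+4)}$. Suppose that $s>(d_1-k)/2$, or that $d_0=0$ and $s>2d_1/(d+4)$. Then*
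$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\big\{|\hat\alpha-\theta_\tau(z)|>Mn^{-2/(d+4)}\big\}=0.$$

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, fix $P\in\mathcal P$ with $p$ continuous at $z$ and $f$ jointly continuous at $(\theta_\tau(z),z)$. If $d_0>0$, assume that $z^{(1)}$ lies outside a certain null set that depends only on $\pi$. Put $f_z=f(\theta_\tau(z)\mid z)$, $\mu_2=\int t^2K(t)\,dt$ and $b_z=\mu_2\operatorname{tr}\mathcal H_{\theta_\tau}(z)/2$. Then*
$$\hat\alpha-\theta_\tau(z)=h^2b_z+\frac1{nf_zp(z)}\sum_{i=1}^n\frac{\delta_i}{\pi(X_i^o)}\mathcal K_h(Z_i-z)\varphi_\tau\{Y_i-\theta_\tau(Z_i)\}+o_p(h^2).$$
*If also $z$ is a Lebesgue point of $v_\tau(t)=E[\varphi_\tau^2\{Y-\theta_\tau(Z)\}/\pi(X^o)\mid Z=t]$, then*
$$\sqrt{nh^d}\,\{\hat\alpha-\theta_\tau(z)-h^2b_z\}\xrightarrow{d}N\Big(0,\frac{\|\mathcal K\|_2^2\,v_\tau(z)}{f_z^2\,p(z)}\Big).$$

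**Theorem 5.3.** *If $s>(d_1-k)/2$, then $\sup_{P\in\mathcal P'}E|\hat\mu_a-\mu_a|\le Cn^{-1/2}$. For each $P\in\mathcal P'$, with $m_a(x)=E\{a(X^m)\mid X^o=x\}$,*
$$\sqrt n(\hat\mu_a-\mu_a)\xrightarrow{d}N\Big(0,\ \operatorname{Var}m_a(X^o)+E\frac{\operatorname{Var}\{a(X^m)\mid X^o\}}{\pi(X^o)}\Big).$$

**Remark 5.2.** Without auxiliary variables, the limit in Theorem 5.2 is that of Wang et al. (2022, Theorem 5.2) in both of their cases. The variance in Theorem 5.3 is the efficiency bound of the unrestricted MAR model. In the validation example, $s>1/2$ suffices for any number of covariates. In the measurement error example, every $s>0$ suffices in every dimension.

### 5.2. Sharpness of the thresholds

**Theorem 5.4.** *Let $Y$ be the first coordinate of $X^o$, let $X^m=Z$, and let $k\in\{1,\dots,d_1-1\}$. Suppose $L$ and the $M_N$ are sufficiently large.*

*(a) If $0<s<\min\{(d_1-k)/2,\ 2d_1/(d+4)\}$, then for some $c>0$,*
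$$\liminf_{n\to\infty}\inf_{\tilde\theta}\sup_{P\in\mathcal P}P\big\{|\tilde\theta-\theta_\tau(z)|\ge n^{c-2/(d+4)}\big\}\ge\tfrac12.$$

*(b) Let $a(Z)$ be the first coordinate of $Z$ truncated to $[-1,1]$. If $0<s<(d_1-k)/2$, then for some $c>0$,*
$$\liminf_{n\to\infty}\inf_{\tilde\mu}\sup_{P\in\mathcal P'}P\big\{|\tilde\mu-\mu_a|\ge n^{c-1/2}\big\}\ge\tfrac12.$$

The infima are over all estimators. In this setting, therefore, every method loses a power of $n$ below the thresholds of Theorems 5.1 and 5.3.

### 5.3. Error densities without smoothness

For $k=d_1$ the threshold is zero, and we now examine this endpoint. Let $q_0$ be the density proportional to $(1+|x|^2)^{-2d_1}$, and replace (C4) by

**(C4′)** $q_0/L\le q\le Lq_0$.

**Theorem 5.5.** *(a) Let $Y$ be the first coordinate of $X^o$, let $X^m=Z$ and $k=d_1$, and let $L$ be sufficiently large. There is $c>0$ such that, for every $n$,*
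$$\inf_{\tilde\theta}\sup_PP\{|\tilde\theta-\theta_\tau(z)|\ge c\}\ge\tfrac12,$$
*where $P$ ranges over the laws satisfying (1), (2), (C1)–(C3) and (C4′).*

*(b) Replace (2) and (C3) by $X^o=S+\Sigma\eta$, where $\Sigma$ is a random $d_1\times d_1$ matrix and $\eta$ is independent of $(S,\Sigma,X^m)$. Assume that $|S|$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and the joint Lebesgue density of $(S,\Sigma)$ are at most $L$. If $h\asymp n^{-1/(d+4)}$, then for every $c>0$,*
$$\sup_PP\big\{|\hat\alpha-\theta_\tau(z)|>n^{c-2/(d+4)}\big\}\to0,$$
*where $P$ ranges over all such laws satisfying (1), (C1), (C2) and (C4′).*

**Remark 5.3.** Take $X^o=Y=\mu(Z)+\sigma(Z)\eta$, with no smoothness of the propensity score, the design density or the error density. For constant $\sigma$, the proof of (a) rules out uniform consistency even when $\mu$ is known and linear. If $(\mu(Z),\sigma(Z))$ has a bounded density and satisfies the bounds in (b), the full-data exponent is attained. Variation of the covariate effects across quantiles thus makes the correction for missingness possible.

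## 6. Discussion

When the fully observed variables contain an independent error, a rough propensity score costs half a derivative of the error density for each direction in which the signal does not vary, and nothing for the others. For local estimation with $d_0=0$, this cost is capped at $2d_1/(d+4)$.

Model (2) is a real restriction, since every variable that drives the missingness must carry some independent error. Our constants depend on the dimensions, and we have not studied finite-sample behaviour. Three questions remain open: the exact rates at and below the positive thresholds, the sharp QR threshold when $d_0>0$, and whether the factor $n^c$ in Theorem 5.5(b) can be removed.

## Appendix

### A.1 Notations

Write $X=X^o$, $\pi_i=\pi(X_i)$ and $e_i=\delta_i/\pi_i-1$. The positive constants $C,A,c$ may change from line to line. They never depend on $n$, $j$ or the law within the class. The imbalance of a function $u$ in stratum $j$ is
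$$I_j(u)=\sum_{i\in\mathcal I_j}(\delta_i\hat w_i-1)u(X_i).$$

If $u(x)=\int e^{\mathrm i\xi^\top x}\nu(d\xi)$ for a complex measure $\nu$, put $\|u\|_{(\gamma)}=\int(1+|\xi|)^\gamma|\nu|(d\xi)$. This norm is submultiplicative. By the Cauchy–Schwarz inequality, it is bounded by a multiple of the Sobolev norm $\|u\|_{H^t}$ when $t>\gamma+d_1/2$.

We use the standard Littlewood–Paley decomposition. A $C^s$ function $u$ supported in a cube of side $10$ can be written as $u=\sum_\lambda u_\lambda$, $\lambda=1,2,4,\dots$, where the Fourier transform $\hat u_\lambda$ is supported in $\{|\xi|\le2\lambda\}$ and
$$\|u_\lambda\|_2+\|u_\lambda\|_\infty\le C\lambda^{-s}\|u\|_{C^s}.\tag{A1}$$

Call $z^{(1)}$ *regular* if it has no integer coordinate and is a Lebesgue point of the map $t\mapsto\pi(\cdot,t)$, with values in $L^1$ of each lattice cube in the remaining coordinates. Almost every point is regular, by the Lebesgue differentiation theorem for Bochner integrals. This defines the null set in Theorem 5.2.

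### A.2 Proofs

**Lemma A.1.** *(a) Under (1) and (C2), $E\{D_j(\hat w)\mid X_1,\dots,X_n\}\le C$, and for every $\gamma>0$,*
$$|I_j(u)|\le C_\gamma\sqrt{n_j}\,\{D_j(\hat w)+n^{-1/2}\}\,\|u\|_{(\gamma)}.$$

*(b) Fix $P\in\mathcal P'$ and $j$. Suppose that $\mathcal I$ is the whole sample, or that $h\asymp n^{-1/(d+4)}$, $z^{(1)}$ is regular and $Q_j$ meets $\{Z^{(1)}=z^{(1)}\}$. Then $T_j(\hat w-1/\pi)+D_j(\hat w)=o_p(1)$.*

**Proof.** Given the $X_i$, the $e_i$ are independent, centred and bounded. Let $g_i(\xi)$ be $C$-Lipschitz functions with $|g_i(\xi)|\le a_l\le2$ for $|\xi|\le R_l=2^{2^l}$, $l\ge0$. Hoeffding's inequality and Dudley's entropy bound give
$$E\sup_{|\xi|\le R_l}\Big|\sum_{i\in\mathcal I_j}e_ig_i(\xi)\Big|\le Ca_l\sqrt{n_j\log(2R_l/a_l)}\le C\sqrt{n_ja_l2^l}.$$
Summing over the shells between consecutive radii yields
$$E\sup_\xi\frac{|\sum_ie_ig_i(\xi)|}{\sqrt{n_j}\log(e+|\xi|)}\le C\sum_{l\ge0}\sqrt{a_l}\,2^{-l/2}.\tag{A2}$$

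(a) Apply (A2) to $E_i(\xi)=\exp\{\mathrm i\xi^\top(X_i-j)\}$. The weights $1/\pi_i$ are feasible, so $D_j(\hat w)\le c_0^{-2}+D_j(1/\pi)$ has bounded conditional mean.

For the inequality it suffices to take $u(x)=e^{\mathrm i\xi^\top x}$. If $|\xi|\le n^{\log n}$, round $\xi$ towards zero to a point of $\Xi_n$. This changes $|I_j(u)|$ by at most $Cn_j/n$. For larger $\xi$, use $|I_j(u)|\le Cn_j$ and $n\le C_\gamma|\xi|^\gamma$.

(b) The density of $X$ on $Q_j$ lies between $q_j$ and $L_jq_j$, so $n_j\to\infty$ in probability. Expanding the square,
$$T_j(\hat w)=T_j(1/\pi)+T_j(\hat w-1/\pi)+\frac2{n_j}\sum_{i\in\mathcal I_j}\delta_i(\hat w_i-1/\pi_i)/\pi_i.\tag{A3}$$
Given $\kappa>0$, there is a smooth compactly supported $u$ with $\limsup_nE\{|1/\pi_i-u(X_i)|\mid i\in\mathcal I_j\}\le\kappa$. In the localised case this is where regularity is used. By (a),
$$\sum_i\delta_i(\hat w_i-1/\pi_i)u(X_i)=I_j(u)-\sum_ie_iu(X_i)=O_p(\sqrt{n_j}).$$
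The weights are bounded and $\kappa$ is arbitrary, so the last term of (A3) is $o_p(1)$.

Next split the region defining $\mathcal I_j$ into a fixed number of congruent boxes of diameter at most $\kappa$. Each has conditional probability bounded away from zero. Let $\bar e_i$ and $\bar E_i$ be sample averages over the box containing $X_i$, and put $w_i^*=(1-\bar e_i)/\pi_i$. Since $\max_i|\bar e_i|=o_p(1)$, these weights are feasible with probability tending to one, and $T_j(w^*)=T_j(1/\pi)+o_p(1)$. Moreover,
$$\sum_i(\delta_iw_i^*-1)E_i=\sum_ie_i(E_i-\bar E_i)-\sum_i\bar e_ie_iE_i.$$
By (A2) applied within each box, the second sum contributes $o_p(1)$ to $D_j(w^*)$. The expected contribution of the first is at most $C\sum_l\min(2,\kappa R_l)^{1/2}2^{-l/2}$, which tends to zero with $\kappa$.

Optimality of $\hat w$ and (A3) give $T_j(\hat w-1/\pi)+D_j(\hat w)\le D_j(w^*)+o_p(1)$. Let $n\to\infty$ and then $\kappa\to0$. ∎

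**Lemma A.2.** *Assume (2), (C3) and (C4). Let $a$ be complex valued, with $|a|\le1$ and $E|a(X^m)|\le\varrho$. On $Q_j$, the projection $m_a$ agrees with a function $m_{a,j}$ that is supported in a cube of side $10$ and satisfies $\|m_{a,j}\|_{C^s}\le CL_j^A\varrho$. If $s>(d_1-k)/2$, there is $\sigma>0$, depending only on $s,d_1,k$, such that*
$$\|m_{a,j}\|_{(\sigma)}\le CL_j^A\varrho^{1/2+\sigma}.$$

**Proof.** Let $\chi$ be smooth, equal to one on $[-3,3]^{d_1}$ and supported in $(-4,4)^{d_1}$. Put $\bar q=q\chi(\cdot-j)/q_j$ and
$$N_a(x)=E\{a(X^m)\bar q(x-S)\}.$$
Then $\|\bar q\|_{C^s}\le CL_j$ and $\|N_a\|_{C^s}\le CL_j\varrho$. On $Q_j$ we have $N_1\ge1$, and (2) gives $m_a=N_a/N_1$.

Fix a smooth $F$ with $F(t)=0$ for $t\le1/2$ and $F(t)=1/t$ for $t\ge1$, and define $m_{a,j}=N_aF(N_1)$. The Hölder bound follows from the product and chain rules.

*The numerator.* The Fourier transform of $N_a$ is that of $\bar q$ multiplied by $\phi(\xi)=E\{a(X^m)e^{-\mathrm i\xi^\top S}\}$. With $S'$ an independent copy of $S$, Condition (C3) gives
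$$\int_{|\xi|\le2\lambda}|\phi|^2\le C\int|\phi|^2e^{-|\xi|^2/(2\lambda^2)}d\xi\le C\lambda^{d_1}E\big\{|a(X^m)|e^{-\lambda^2|S-S'|^2/2}\big\}\le C\varrho\lambda^{d_1-k}.$$
The left side is also at most $C\varrho^2\lambda^{d_1}$, because $|\phi|\le\varrho$.

Choose $0<\sigma<1/2$ with $(k+2)\sigma<s-(d_1-k)/2$, and take the geometric mean of these two bounds with weights $1-2\sigma$ and $2\sigma$. By (A1), Plancherel's theorem and the Cauchy–Schwarz inequality,
$$\|N_a\|_{(2\sigma)}\le CL_j\varrho^{1/2+\sigma}\sum_\lambda\lambda^{(k+2)\sigma+(d_1-k)/2-s}\le CL_j\varrho^{1/2+\sigma}.$$

*The denominator.* In particular $\|N_1\|_{(2\sigma)}+\|N_1\|_2\le M:=CL_j$. For real $t$, write $N_1=u+v$, where $u$ contains the frequencies up to $R=\{(1+|t|)M\}^{1/\sigma}$. Then $\|tv\|_{(\sigma)}\le1$, so $\|e^{\mathrm itv}\|_{(\sigma)}\le e$.

The function $u$ is real, and its derivatives of order $l$ are at most $CMR^l$ in both $L^2$ and $L^\infty$. Hence
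$$\|e^{\mathrm itu}-1\|_{(\sigma)}\le C\|e^{\mathrm itu}-1\|_{H^{d_1}}\le C\{(1+|t|)MR\}^{d_1}.$$
Thus $\|e^{\mathrm itN_1}\|_{(\sigma)}\le C\{(1+|t|)L_j\}^A$.

The function $F$ and all its derivatives are square integrable, so $\int|\hat F(t)|(1+|t|)^Adt<\infty$. Fourier inversion gives $\|F(N_1)\|_{(\sigma)}\le CL_j^A$. Submultiplicativity completes the proof. ∎

Put $U=(1,(Z-z)^\top/h)^\top$. For an affine function $\ell$, let $G_\ell=\mathcal K_h(Z-z)\,U\varphi_\tau\{Y-\ell(Z)\}$ and $m_\ell(x)=E(G_\ell\mid X=x)$.

**Lemma A.3.** *Under the assumptions of Theorem 5.1, $E|n^{-1}\sum_jI_j(m_\ell)|=o(h^2)$, uniformly over $\mathcal P$ and over affine $\ell$ with slope in a bounded set.*

**Proof.** Up to a constant factor, each coordinate of $h^d\mathcal K_h(Z-z)U$ is a product $\psi(X)a_0(X^m)$. Here $\|\psi\|_{(\gamma)}\le Ch^{-\gamma}$, $|a_0|\le1$ and $E|a_0|\le Ch^{d_2}$. We first treat the functions
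$$g(x)=\psi(x)e^{\mathrm i\xi^\top x}m_a(x),\qquad|\xi|\le Cn^2,\quad|a|\le|a_0|.\tag{A4}$$
The product of the first two factors has $\|\cdot\|_{(\gamma)}$ norm at most $Cn^{3\gamma}$. Also $En_j\le Cnh^{d_0}L_jq_j$.

If $s>(d_1-k)/2$, Lemmas A.1(a) and A.2 give, for $\gamma\le\sigma$,
$$E|I_j(g)|\le C_\gamma n^{3\gamma}L_j^Aq_j^{1/2}(nh^d)^{1/2}h^{d_2\sigma}.$$

If $d_0=0$ and $s>2d_1/(d+4)$, we may lower $s$ so that also $s<d_1/2$. Apply (A1) to $m_{a,j}$. The terms with $\lambda\le n^{1/d_1}$ have total $\|\cdot\|_{(\gamma)}$ norm at most $CL_j^Ah^dn^{\gamma+1/2-s/d_1}$. The remaining terms have total supremum norm at most $CL_j^Ah^dn^{-s/d_1}$. Therefore
$$E|I_j(g)|\le C_\gamma n^{4\gamma}L_j^Aq_j^{1/2}\,nh^d\,n^{-s/d_1}.$$

In either case, a sufficiently small $\gamma$ gives
$$E|I_j(g)|\le CL_j^Aq_j^{1/2}\,nh^{d+2}\,n^{-c}.\tag{A5}$$

It remains to separate the variables in $I\{Y<\ell(Z)\}$. On $\{X\in Q_j\}$, write $Y-\ell(Z)=b^\top(X-j)+t_j(X^m)$, where $b$ is bounded and $|b^\top(X-j)|\le C_1$. Truncating $t_j$ to $[-C_1-1,C_1+1]$ does not change the sign of the sum.

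Let $H$ be the trapezoid function that equals one on $[-2C_1-1,-1/n]$ and vanishes outside $[-2C_1-2,0]$. The indicator equals $H$ of the truncated sum unless $|Y-\ell(Z)|\le1/n$. Since $|\hat H(t)|\le C\min(1,|t|^{-1},nt^{-2})$,
$$\int_{|t|\le n^2}|\hat H|\le C\log n,\qquad\int_{|t|>n^2}|\hat H|\le C/n.$$

By Fourier inversion, on $Q_j$ each coordinate of $h^dm_\ell$ is a mixture of functions (A4) with total mass $O(\log n)$, plus a remainder. By (C1), the remainders over all cubes have total expected absolute value $O(h^d/n)$. Summing (A5) with the help of (C4) gives the bound $C(h^2n^{-c}\log n+n^{-1})=o(h^2)$. ∎

**Proof of Theorem 5.1.** Take any sequence of laws in $\mathcal P$, and put $r=h^2$. For later use, we rely only on (1), (C1), (C2), the relations $h^2\le r=o(h)$, and the fact that the expectation in Lemma A.3 is $o(r)$.

Let $\ell_0$ be the first-order Taylor polynomial of $\theta_\tau$ at $z$, and let $\ell_u=\ell_0+ru^\top U$. Write $G_u,m_u$ for $G_{\ell_u},m_{\ell_u}$, and put $\Psi_n(u)=(nr)^{-1}\sum_i\delta_i\hat w_iG_{u,i}$. The objective (4), centred at $\ell_0$ and divided by $nr^2$, is the convex function
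$$\Lambda_n(u)=-\int_0^1u^\top\Psi_n(tu)\,dt.$$

By Lemma A.3,
$$\Psi_n(u)=\frac1{nr}\sum_i\delta_i\hat w_i\{G_{u,i}-m_u(X_i)\}+\frac1{nr}\sum_im_u(X_i)+R_n(u),\tag{A6}$$
where $E|R_n(u)|\to0$ uniformly for bounded $u$. Given all the $(X_i,\delta_i)$, the weights are fixed and bounded, and by (1) the terms of the first sum are independent and centred.

Condition (C1) gives $|EG_0|\le Ch^2$, $E|G_0|^2\le Ch^{-d}$ and, for bounded $u$, $E|G_u-G_0|^2\le Crh^{-d}$. Since $nh^dr^2\ge c$, it follows that $\Psi_n(0)=O_p(1)$ and
$$E\big|\Psi_n(u)-\Psi_n(0)-r^{-1}E(G_u-G_0)\big|\to0$$
uniformly for bounded $u$. Hence, for each $u$,
$$\Lambda_n(u)=-u^\top\Psi_n(0)+\Gamma_n(u)+o_p(1),$$
where
$$\Gamma_n(u)=r^{-2}E\Big[\mathcal K_h(Z-z)\int_0^{ru^\top U}\!\!\int_0^tf\{\ell_0(Z)+y\mid Z\}\,dy\,dt\Big].$$

The functions $\Gamma_n$ are convex. By (C1), for each $u$ we eventually have $c|u|^2\le\Gamma_n(u)\le C|u|^2$. Every subsequence therefore has a further subsequence along which $\Gamma_n\to\Gamma$ pointwise, with $\Gamma(u)\ge c|u|^2$.

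Convex random functions that converge pointwise in probability do so uniformly on compact sets (Pollard 1991). Apply this to $\Lambda_n(u)+u^\top\Psi_n(0)$. For large $M$, with limiting probability close to one, $\Lambda_n>0=\Lambda_n(0)$ on $\{|u|=M\}$. Convexity then places every minimiser $\hat u$ inside this sphere. Thus $\hat\alpha-\theta_\tau(z)=r\hat u_1=O_p(r)$. The sequence of laws was arbitrary, so the bound is uniform. ∎

**Proof of Theorem 5.2.** Now $\Gamma(u)=u^\top Ju/2$ with $J=f_zp(z)\operatorname{diag}(1,\mu_2I_d)$. The same convexity argument, on small spheres centred at $J^{-1}\Psi_n(0)$, gives $\hat u=J^{-1}\Psi_n(0)+o_p(1)$.

On $Q_j$, Lemma A.2 gives $E(|G_0|^2\mid X)\le CL_j^Ah^{d_2-2d}$. Replacing $\hat w_i$ by $1/\pi_i$ in the first sum of (A6) at $u=0$ therefore causes a conditionally centred error whose conditional variance is at most
$$C\sum_jL_j^A\frac{n_j}{nh^{d_0}}\,T_j(\hat w-1/\pi).$$
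Each term is $o_p(1)$ by Lemma A.1(b), and its expectation is at most $CL_j^{A+1}q_j$, which is summable. The error is thus $o_p(1)$, and
$$\Psi_n(0)=\frac1{nr}\sum_i\Big\{\frac{\delta_i}{\pi_i}G_{0,i}-e_im_0(X_i)\Big\}+o_p(1).$$

This is the AIPW estimating function with known nuisance functions. On $Q_j$ we have $|m_0|\le CL_j^Ah^{-d_0}$, and $m_0$ vanishes outside the window in $Z^{(1)}$. Hence $h^dE|m_0|^2=O(h^{d_2})$, and the terms $e_im_0(X_i)$ are negligible.

The first coordinate of $G_0$ differs from $\mathcal K_h(Z-z)\varphi_\tau\{Y-\theta_\tau(Z)\}$ by a variable with second moment $O(h^{2-d})$. By Taylor expansion, the mean of this variable is $h^2f_zp(z)b_z+o(h^2)$. This proves the expansion.

Its summands are independent, centred and bounded by $Ch^{-d}$. At a Lebesgue point of $v_\tau$, their variance is $h^{-d}\{\|\mathcal K\|_2^2p(z)v_\tau(z)+o(1)\}$. Lindeberg's theorem gives the limit law. ∎

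**Proof of Theorem 5.3.** Write
$$\hat\mu_a=\frac1n\sum_i\delta_i\hat w_i\{a(X_i^m)-m_a(X_i)\}+\frac1n\sum_im_a(X_i)+\frac1n\sum_jI_j(m_a).$$
By Lemmas A.1(a) and A.2,
$$n^{-1/2}|I_j(m_a)|\le CL_j^A(n_j/n)^{1/2}\{D_j(\hat w)+n^{-1/2}\}.$$
The right side has expectation at most $CL_j^{A+1}q_j^{1/2}$, which is summable. The other two terms in $\hat\mu_a$ have total mean $\mu_a$ and variance $O(1/n)$. This proves the uniform bound.

For fixed $P$, Lemma A.1(b) and the same summable bound give $\sum_jI_j(m_a)=o_p(\sqrt n)$. Likewise $\sum_j(n_j/n)T_j(\hat w-1/\pi)=o_p(1)$, so $\hat w_i$ may be replaced by $1/\pi_i$ in the first sum. The central limit theorem completes the proof. ∎

**Proof of Theorem 5.4.** (a) We construct two mixtures, indexed by a sign, whose observed laws merge. Take $z=0$ and $Z$ uniform on $[-1,1]^d$. Let $S=(S',0)$ with $S'\in\mathbb R^k$, and let $*$ denote convolution in the first $k$ coordinates. The density $q_0$ of Section 5.3 satisfies $|\partial^\alpha q_0|\le C_\alpha q_0$, and $q_0(x+t)\asymp q_0(x)$ for bounded $t$.

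*Scales.* For small $h,\varepsilon>0$, put
$$\lambda=h^{-2/s},\qquad r_2=\lambda^{\varepsilon-1},\qquad r_1=\max(h^{d/k},r_2).$$
Let $\Delta$ be diagonal, with $k$ entries $r_1$ followed by $d_1-k$ entries $r_2$. By the assumption on $s$, we can fix $\varepsilon,\varepsilon'>0$ such that
$$\det\Delta=\max\{h^{d+2(1-\varepsilon)(d_1-k)/s},\,h^{2(1-\varepsilon)d_1/s}\}\le h^{d+4+4\varepsilon'}.$$
Choose $h=n^{-1/(d+4+\varepsilon')}$. Then
$$n^2h^{d+4}\det\Delta\to0.\tag{A7}$$

*The error.* Let $\zeta\ge0$ be smooth and supported in $[-1,1]^{d_1}$, with integer translates summing to one. Let $\omega_l$, $l\in\mathbb Z^{d_1}$, be independent and uniform on the unit circle. Define
$$g_l(x)=\lambda^{-1}\partial_{d_1}\big\{q_0(x)\zeta(\Delta^{-1}x-l)e^{\mathrm i\lambda(x_1+x_{d_1})}\big\},\qquad\tilde q=\operatorname{Re}\sum_l\omega_lg_l,\qquad q=q_0+h^2\tilde q.$$
We have $|\partial^\alpha\tilde q|\le C_\alpha\lambda^{|\alpha|}q_0$ and $h^2=\lambda^{-s}$, and $\tilde q$ integrates to zero in $x_{d_1}$. So for large $n$, $q$ is a density satisfying (C4) with bounded $L_j$. The first coordinate of $\eta$ has the same distribution function $F_0$ as under $q_0$.

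*The signal.* Let $b$ be a smooth even density supported in $[-1/2,1/2]^k$. For a function $u$ on $\mathbb R^k$, write $F_u(y)=\int u(t)F_0(y-t_1)dt$, and define $y_0$ by $F_b(y_0)=\tau$. Put
$$b_0(t)=r_1^{-k}b\{(t-t^*)/r_1\},\qquad b_1(t)=\tfrac14b_0(t)\sin\{\lambda(t_1-t_1^*)\},\qquad b_2(t)=\kappa t_1b(t).$$
Here $\kappa>0$ is a small constant. The point $t^*=(t_1^*,0,\dots,0)$, $|t_1^*|\le3/4$, is chosen by the intermediate value theorem so that $F_{b_0}(y_0)=\tau$. Both $b_1$ and $b_2$ integrate to zero.

Let $\psi$ be smooth and supported in $(-1,1)^d$, with $|\psi|\le1$, $\psi(0)=1$ and $\int\psi=0$. Given $Z=v$, let $S'$ have density
$$\bar b_v\pm\psi(v/h)(b_1+h^2b_2),$$
where $\bar b_v=(b+b_0)/2$ for $v\in[-h,h]^d$ and $\bar b_v=b$ otherwise. The marginal density of $S'$ is at most $b+h^db_0\le C$, so (C3) holds.

Each integration by parts in $t_1$ gains a factor $(\lambda r_1)^{-1}\le\lambda^{-\varepsilon}$. Hence, for every $N$,
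$$|b*\tilde q|+|b_0*\tilde q|+|b_2*\tilde q|+|b_1*q_0|\le C_N\lambda^{-N}q_0,\qquad\|F_{b_1}\|_{C^3}\le C_N\lambda^{-N}.\tag{A8}$$

*The quantiles.* We have $\theta_\tau(v)=\Phi\{\pm h^2\psi(v/h)\}$, where $y=\Phi(t)$ solves
$$F_{(b+b_0)/2}(y)+t\{h^{-2}F_{b_1}(y)+F_{b_2}(y)\}=\tau.$$
Since $b$ is even and $F_0$ is strictly increasing, $F_{b_2}(y_0)<0$. By (A8) and the implicit function theorem, $\Phi'$ and $\Phi''$ are bounded near zero and $|\Phi'(0)|\ge c$. Thus (C1) holds. The two values of $\theta_\tau(0)$ do not depend on $\omega$ and differ by at least $ch^2$.

*The propensity score.* Put $R=b_1*\tilde q$ and $B=b_2*q_0$. By (A8), the joint density of $(X,Z)$ is within $O(\lambda^{-N})$ in $L^1$ of the probability density
$$p(v)\big[\bar b_v*q_0(x)\pm h^2\psi(v/h)\{R(x)+B(x)\}\big].\tag{A9}$$
Since $n\lambda^{-N}\to0$ for large $N$, we may work with (A9).

At any $x$, boundedly many terms $b_1*g_l(x)$ are nonzero, and each is $O(q_0(x))$. Also
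$$\sum_lg_l=(\mathrm iq_0+\lambda^{-1}\partial_{d_1}q_0)e^{\mathrm i\lambda(x_1+x_{d_1})}.$$
Expanding the sine in $b_1$ and integrating the oscillating term by parts gives
$$\Big|\sum_lb_1*g_l(x)\Big|=\tfrac18\,b_0*q_0(x)+o(q_0(x))$$
uniformly in $x$. Consequently $|R|\le Cq_0$, $E_\omega R=0$ and $E_\omega R^2=\frac12\sum_l|b_1*g_l|^2\ge cq_0^2$. Define
$$\pi(x)=\frac{1+c_0}2\Big\{1-\frac{B(x)R(x)}{E_\omega R^2(x)}\Big\}.$$
Because $|B|\le C\kappa q_0$, this lies in $[c_0,1]$ for small $\kappa$. By construction,
$$E_\omega[\pi(x)\{R(x)+B(x)\}]=0.\tag{A10}$$

*Comparison of the mixtures.* Under (A9), the density of $X$ is comparable to $q_0$ and depends neither on $\omega$ nor on the sign. Condition on $X_1,\dots,X_n$. Call $i$ isolated if $|\Delta^{-1}(X_i-X_{i'})|_\infty>4$ for all $i'\ne i$.

The law of $(\delta_i,\delta_iZ_i)$ depends on $\omega$ only through $R(X_i)$, and an isolated observation shares no $\omega_l$ with any other. After averaging over $\omega$, it is therefore independent of the rest. By (A10), its law is the same for both signs.

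For any other observation and fixed $\omega$, the two conditional densities differ by a relative amount $O(h^2)$ on an event of probability $O(h^d)$. Their squared Hellinger distance is thus $O(h^{d+4})$. The expected number of such observations is at most $Cn^2\det\Delta$.

The squared Hellinger distance is jointly convex and is subadditive over products. Between the two mixtures it is therefore at most $Cn^2h^{d+4}\det\Delta$, which tends to zero by (A7). So the two error probabilities of any test of the sign sum to at least $1-o(1)$. The separation $ch^2$ exceeds $n^{-2/(d+4)}$ by a power of $n$, which proves (a).

(b) Repeat the construction with $r_1=1$, $t^*=0$ and $b_2=\kappa b$. Give $(S',Z)$ the joint density
$$2^{-d}[b(t)\pm v_1\{b_1(t)+h^2b_2(t)\}],\qquad v\in[-1,1]^d.$$
Then $\mu_a=\pm\kappa h^2/3$, and (A8)–(A10) hold with $\bar b_v=b$ and with $v_1$ in place of $\psi(v/h)$.

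Now $\det\Delta=h^{2(1-\varepsilon)(d_1-k)/s}\le h^{4+4\varepsilon'}$ for suitable $\varepsilon,\varepsilon'>0$, and the squared Hellinger distance is at most $Cn^2h^4\det\Delta$. With $h=n^{-1/(4+\varepsilon')}$ this tends to zero, while $h^2$ exceeds $n^{-1/2}$ by a power of $n$. ∎

**Proof of Theorem 5.5.** (a) In this part, subscripts on $S,Z,\eta$ denote coordinates. Let $S_1=Z_1\in[0,1]$, and let all other coordinates of $S$ and $Z$ be independent and uniform on $[0,1]$. Take $z$ to be the centre of the unit cube.

Put $p_0=I_{[0,1]}$, $p_1(t)=p_0(t)\operatorname{sign}(1/2-t)$ and $u_l=p_l*q_0$, with convolution in the first coordinate. Then $|u_1|\le u_0\asymp q_0$. Let $g$ be the cosine wave of period one. Let $\bar\pi=(1+c_0)/2$, let $\kappa>0$ be small, and put $\varrho=\kappa^3/4$.

Under the law $P^*$, the density of $Z_1$ is $p_0+\varrho p_1$, the error density is $u_0$, and $\pi\equiv\bar\pi$. For even $m\ge2$, the law $P_m$ has instead
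$$\begin{aligned}
&\text{density of }Z_1:&&p_0(t)+\kappa\{p_1(t)g(mt)-p_0(t)g(2mt)\},\\
&\text{error density}:&&u_0(\eta)+\varrho u_1(\eta)+\kappa\{u_0(\eta)g(m\eta_1)+u_1(\eta)g(2m\eta_1)\},\\
&\text{propensity score}:&&\bar\pi[1+\kappa\{g(my)+g(2my)\}].
\end{aligned}$$
Both densities integrate to one, because $p_0$ and $p_1$ are orthogonal to all sinusoids of period $1/m$ for even $m$. All these laws belong to the class.

Fix $n$, and average the joint density of $n$ copies of $(\delta,Z_1,\eta)$ over even $m\le M$. By Weyl's equidistribution theorem, at almost every point the $2n$ phases $mZ_1,m\eta_1$ are jointly equidistributed modulo one as $M\to\infty$.

Now $y=t+\eta_1$. For independent uniform phases $\alpha,\beta$ and $l,l',l''\in\{0,1,2\}$, the mean of $g(l\alpha)g(l'\beta)g\{l''(\alpha+\beta)\}$ is $1$ if all three indices are zero. It is $1/4$ if they are equal and positive, and zero otherwise.

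The averaged density therefore converges almost everywhere, and by Scheffé's lemma in $L^1$, to an $n$-fold product. In each factor, $(Z_1,\eta)$ has density $p_0(u_0+\varrho u_1)$, and its subdensity on $\{\delta=1\}$ is
$$\bar\pi\{p_0(u_0+\varrho u_1)+\varrho(p_1u_0-p_0u_1)\}=\bar\pi(p_0+\varrho p_1)u_0.$$
This is the subdensity under $P^*$. The law of $X$ also agrees with that under $P^*$, since $p_0*u_1=p_1*u_0$. Hence the mixture of the observed laws converges in total variation to the observed law under $P^*$.

Finally, $\theta_\tau(z)$ is $z_1$ plus the $\tau$th quantile of $\eta_1$. By the Riemann–Lebesgue lemma, the distribution function of $\eta_1$ under $P_m$ converges to its value under $P^*$ plus $\varrho\int p_1(t)F_0(y-t)dt$, which is strictly positive. For all large $m$, the targets are thus separated by a constant that does not depend on $n$. This proves (a).

(b) Redefine $q_j=q_0(j)$. For $x\in Q_j$, the point $\Sigma^{-1}(x-S)$ lies in
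$$A_j=\{u:C^{-1}(1+|j|)\le1+|u|\le C(1+|j|)\}.$$
Put $\bar q=qI_{A_j}/q_j$. Then $\bar q\le C$ and $\|\bar q\|_2\le C(1+|j|)^{d_1/2}$. For $a$ as in Lemma A.2, with $\varrho\le1$, define
$$N_a(x)=E\big[a(X^m)\,|\det\Sigma|^{-1}\bar q\{\Sigma^{-1}(x-S)\}\big].$$
Then $\|N_a\|_\infty\le C\varrho$ and $\|N_a\|_2\le C\varrho\|\bar q\|_2$. On $Q_j$ we have $N_1\ge c$ and $m_a=N_a/N_1$, and the density of $X$ is at most $Cq_j$.

Let $b(t,\Sigma)$ be the density of $(S,\Sigma)$ multiplied by $E(a\mid S=t,\Sigma)$, so that $\|b\|_2^2\le L\varrho$. Let $\hat b$ be its Fourier transform in $t$. Then
$$|\hat N_a(\xi)|^2=\Big|\int\hat b(\xi,\Sigma)\,\hat{\bar q}(\Sigma^\top\xi)\,d\Sigma\Big|^2\le\int|\hat b(\xi,\Sigma)|^2d\Sigma\int_{\|\Sigma\|\le L}|\hat{\bar q}(\Sigma^\top\xi)|^2d\Sigma.$$
The image of Lebesgue measure on $\{\|\Sigma\|\le L\}$ under $\Sigma\mapsto\Sigma^\top\xi$ has density at most $C|\xi|^{-d_1}$. The last integral is therefore at most $C|\xi|^{-d_1}\|\bar q\|_2^2$, and Plancherel's theorem gives
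$$\|N_a\|_{H^{d_1/2}}\le C\varrho^{1/2}(1+|j|)^{d_1/2}.$$

We use two standard estimates, valid for $t>0$ (Bahouri, Chemin, and Danchin 2011, Section 2.8). First,
$$\|uv\|_{H^t}\le C(\|u\|_\infty\|v\|_{H^t}+\|u\|_{H^t}\|v\|_\infty).$$
Second, if $F$ is smooth with $F(0)=0$, then $\|F(u)\|_{H^t}\le C\|u\|_{H^t}$ for real $u$, with $C$ depending on $F$ and $\|u\|_\infty$. Take $F(y)=1/y$ for $y\ge c$. Then $m_{a,j}=N_aF(N_1)$ obeys the same Sobolev bound as $N_a$.

Split $m_{a,j}$ at frequency $n$. The low part has $\|\cdot\|_{(\gamma)}$ norm at most $C_\gamma n^\gamma\|m_{a,j}\|_{H^{d_1/2}}$. The high part has $L^2$ norm at most $n^{-1/2}\|m_{a,j}\|_{H^{d_1/2}}$. Apply Lemma A.1(a) to the former, and the Cauchy–Schwarz inequality over the window to the latter. For the functions (A4), where $\varrho\le Ch^{d_2}$, this gives
$$E|I_j(g)|\le C_\gamma n^{4\gamma}(1+|j|)^{d_1/2}q_j^{1/2}(nh^d)^{1/2}.$$

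This is summable in $j$, because $q_j^{1/2}\asymp(1+|j|)^{-2d_1}$. The last part of the proof of Lemma A.3 now bounds the expectation in that lemma by $C_\gamma n^{4\gamma}h^2\log n$. The proof of Theorem 5.1 therefore applies with $r=n^{5\gamma}h^2$ for every small $\gamma>0$. Choosing $5\gamma<c$ proves (b). ∎
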